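# Who Cares about Whom: The Logic of First-Order Emotions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies all emotions that are defined by a first-order condition on one agent's information and one preference relation and that are insensitive to duplication of worlds. It gives a single sound and strongly complete axiom system for them. When preferences are weak orders, it shows that their logic is decidable if and only if the finite graph linking agents to the preferences they care about has no cycles. With common knowledge added, the logic of weak orders stays decidable on acyclic graphs and is not recursively axiomatizable on any other graph.

## 1. Introduction

Formal accounts of emotions often start from the appraisal theory of Ortony, Clore, and Collins [1]. In this theory, an emotion arises when an agent evaluates her information against what she, or somebody she cares about, wants. Adam, Herzig, and Longin formalize twenty such emotions [2]. Lorini and Schwarzentruber treat regret and related notions [3]. Azimipour and Naumov define happiness and sadness in epistemic models with preferences and prove a completeness theorem for them [4]. They also describe rival definitions and suggest a belief-based one as a next step.

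Complete systems are known for several related attitudes. Naumov and Ovchinnikova axiomatize a preference between statements under imperfect information [5]. De Lima, Lorini, Perrotin, and Schwarzentruber axiomatize attraction and repulsion [6]. Lorini uses nominals to axiomatize a rich family of attitudes built from orders that compare worlds within one information cell [7].

The definitions of emotions are disputed, so it is natural to ask what can be proved about all of them at once. We allow any first-order condition on the worlds that an agent considers possible, one preference relation on all worlds, and the statements that the emotion is about. We require only that duplicating worlds makes no difference. The preference relation need not be the agent's own. A finite bipartite *empathy graph* records which agent cares about which preferences. We prove three results.

1. **Completeness.** One axiom system is sound and strongly complete for all these emotions, on every empathy graph. It has a version for partial orders, as in [4], and a version for weak orders.
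2. **A dichotomy.** Over weak orders, the logic is decidable exactly when the empathy graph has no cycles. The same holds for finite models. With common knowledge, the logic is decidable on acyclic graphs and not recursively axiomatizable on the others.
3. **Pairwise emotions.** Over weak orders and without common knowledge, emotions defined with two universal quantifiers, such as those in [4], have a decidable logic on every graph. Allowing any further quantifier prefix makes it undecidable on every graph with a cycle.

For example, take two agents who care about their own weakly ordered preferences. Their logic is decidable if one of them also cares about the other. It is undecidable if the concern is mutual.

We borrow several methods. Quasimodels, and their use together with monadic second-order logic, come from the work of Hodkinson, Wolter, and Zakharyaschev on first-order temporal logic [8]. When every agent cares only about herself, our decidability proof is close to theirs, combined with a fusion argument in the tradition of [9, 10]. The new phenomenon arises when agents share several orders. On acyclic graphs we separate the orders using Freuder's observation that local consistency suffices on a tree [11]. On a cycle we show that the orders can be tied together, although no single appraisal compares two of them. The use of dense orders for pairwise emotions resembles that in description logics with concrete domains [12].

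Sections 2–4 introduce and illustrate the logic, and Section 5 characterizes the emotions that it covers. Sections 6–8 give the axioms and prove completeness. Sections 9 and 10 prove the two halves of the dichotomy. Section 11 treats pairwise emotions.

## 2. Epistemic Models with Concerns

Fix a countably infinite set of propositional variables, a finite nonempty set $\mathcal A$ of agents, a finite set $\mathcal O$ of *concerns*, and an *empathy graph* $G\subseteq\mathcal A\times\mathcal O$. We view $G$ as an undirected bipartite graph and assume that every concern has a neighbor. By $O(a)$ we denote the set of concerns adjacent to agent $a$.

**Definition 1.** A *model* is a tuple $(W,\{\sim_a\}_{a\in\mathcal A},\{\prec_o\}_{o\in\mathcal O},\pi)$, where

1. $W$ is a nonempty set of worlds,
2. each $\sim_a$ is an equivalence relation on $W$, whose classes $[w]_a$ are called *cells*,
3. each $\prec_o$ is a strict partial order on $W$,
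4. $\pi$ assigns a subset of $W$ to each propositional variable.

The model is *ranked* if each $\prec_o$ is a *weak order*, that is, if $x\prec_o z$ implies that $x\prec_o y$ or $y\prec_o z$ for every $y$.

A weak order divides the worlds into linearly ordered *levels* of mutually incomparable worlds. Every preference given by a utility function is a weak order.

In [4], each agent $a$ has one concern $o_a$, and the only edges are $(a,o_a)$. An additional edge $(a,o_b)$ says that $a$ cares about $b$. A concern may also be a shared interest or a plausibility order.

## 3. Syntax and Semantics

Formulae $\varphi$ of the language $\Phi$ and *conditions* $\alpha$ are defined simultaneously:

$$\varphi:=p\mid\neg\varphi\mid\varphi\to\varphi\mid \mathsf N\varphi\mid \mathsf K_a\varphi\mid \mathsf E_{a,o}\alpha,$$

$$\alpha:=P_\varphi(x)\mid x\prec y\mid\neg\alpha\mid\alpha\to\alpha\mid\forall x\,\alpha\mid\forall x{\in} I\,\alpha.$$

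In $\mathsf E_{a,o}\alpha$ we require that $(a,o)\in G$ and that $\alpha$ has no free variables. A condition without free variables is an *appraisal*.

Conditions are first-order formulae without equality. There is a unary predicate $P_\varphi$ for each formula $\varphi$, and $\forall x{\in}I\,\alpha$ means $\forall x(I(x)\to\alpha)$. A condition is *global* if it does not mention $I$. Other connectives and existential quantifiers are abbreviations, and $\overline{\mathsf N}$ stands for $\neg\mathsf N\neg$.

The language $\Phi^{\mathsf C}$ is defined in the same way, with an additional common knowledge modality $\mathsf C_D$ for each set $D$ of at least two agents.

**Definition 2.** The relation $w\Vdash\varphi$ has the usual clauses for variables and connectives, and

1. $w\Vdash\mathsf N\varphi$ if $\varphi$ holds in all worlds,
2. $w\Vdash\mathsf K_a\varphi$ if $\varphi$ holds throughout $[w]_a$,
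3. $w\Vdash\mathsf E_{a,o}\alpha$ if $\alpha$ is true in $(W,\prec_o)$ when $I$ denotes $[w]_a$ and each $P_\varphi$ denotes $\{u\mid u\Vdash\varphi\}$,
4. $w\Vdash\mathsf C_D\varphi$ if $\varphi$ holds in all worlds reachable from $w$ by finitely many steps $\sim_a$ with $a\in D$.

Here are some emotions definable in $\Phi$. Let $\mathrm{cut}(\varphi)$ be $\forall x\forall y(\neg P_\varphi(x)\wedge P_\varphi(y)\to x\prec y)$. Happiness and sadness in the sense of [4] are

$$\mathsf H_{a,o}\varphi:=\mathsf K_a\varphi\wedge\mathsf E_{a,o}\mathrm{cut}(\varphi)\wedge\neg\mathsf N\varphi,\qquad \mathsf S_{a,o}\varphi:=\mathsf K_a\varphi\wedge\mathsf E_{a,o}\mathrm{cut}(\neg\varphi)\wedge\neg\mathsf N\varphi.$$

For the goodness-based happiness of [4], place the good worlds above the others and replace $\mathrm{cut}(\varphi)$ with $\forall x(\neg\exists y\,(x\prec y)\to P_\varphi(x))$. For belief-based happiness, take a weak plausibility order $o'$ and replace $\mathsf K_a\varphi$ with $\mathsf E_{a,o'}\exists x{\in}I\,\forall y{\in}I\,(y\not\prec x\to P_\varphi(y))$.

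We will also use *modest hope*. The appraisal

$$\nu:=\forall x{\in}I\,\forall y{\in}I\,\forall z\,\neg(x\prec z\wedge z\prec y)$$

says that little is at stake. Define

$$\mathsf M_{a,o}\varphi:=\neg\mathsf K_a\varphi\wedge\neg\mathsf K_a\neg\varphi\wedge\mathsf E_{a,o}\forall x{\in}I\,\forall y{\in}I\,\big(x\prec y\leftrightarrow(\neg P_\varphi(x)\wedge P_\varphi(y))\big)\wedge\mathsf E_{a,o}\nu.$$

In a ranked model, this says that the agent's cell occupies exactly two adjacent levels, with its $\varphi$-worlds on the upper level and its $\neg\varphi$-worlds on the lower one.

For the language of [4], nothing is lost by considering ranked models only. Indeed, call $U\subseteq W$ a cut if every world outside $U$ is below every world in $U$. The cuts form a chain. Hence "some cut contains $y$ but not $x$" is a weak order. It is contained in the original order and has the same cuts.

## 4. Examination Scenario

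Ben fails an examination in world $w_0$, passes in $w_1$, and passes with distinction in $w_2$. His concern $o$ orders these worlds as $w_0\prec_o w_1\prec_o w_2$. Ben, agent $b$, knows his grade. Ada, agent $a$, cares about Ben but sees only the list of distinctions, so $w_0\sim_a w_1$. Let $p$ mean that Ben passed.

**Proposition 1.** $w_1\Vdash\mathsf H_{b,o}p\wedge\neg\mathsf H_{a,o}p\wedge\mathsf M_{a,o}p$.

*Proof.* The only $\neg p$-world is below both $p$-worlds. In $w_1$, Ben knows $p$ and Ada does not. Ada's cell $\{w_0,w_1\}$ occupies two adjacent levels, and $p$ holds only on the upper one. ⊠

If Ada also has a concern $o'$ of her own, the empathy graph is the path $o',a,o,b$. If Ben starts to care about $o'$, the path closes into a cycle.

## 5. Expressive Power of Appraisals

Appraisals have no equality and use $I$ only to restrict quantifiers. This syntax corresponds to an invariance property, in the spirit of van Benthem's characterization of modal logic [13].

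**Definition 3.** A *situation* is a strict partial order with a nonempty subset $I$ and some unary predicates $P_\varphi$. A *folding* of one situation onto another is a surjection that preserves and reflects $\prec$ and each $P_\varphi$, and that maps $I$ onto $I$.

**Lemma 1.** Foldings preserve the truth values of appraisals.

*Proof.* By induction on a condition $\alpha$, a tuple satisfies $\alpha$ if and only if its image does. The two quantifier steps use that the map is onto and that it maps $I$ onto $I$. ⊠

**Theorem 1.** A first-order sentence with equality about situations is invariant under foldings if and only if it is equivalent on situations to an appraisal.

*Proof.* One direction is Lemma 1. For the other, given a situation $L$, let $L^*$ have the domain $(L\times\mathbb N\times\{0\})\cup(I\times\mathbb N\times\{1\})$, with the second part as its set $I$. Pull the other relations back along the projection $h:L^*\to L$. Then $h$ is a folding.

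The *pattern* of a tuple in $L^*$ records which entries are equal and which belong to $I$. For each formula $\gamma(\bar x)$ and pattern $\rho$, we define a condition $\gamma^\rho$, independent of $L$, such that $L^*\models\gamma(\bar u)$ iff $L\models\gamma^\rho(h\bar u)$ for all tuples $\bar u$ with pattern $\rho$.

The pattern decides the atoms $x=y$ and $I(x)$. Other atoms and the connectives are left unchanged. A witness for $\exists y\,\gamma$ is equal to some $x_i$, is new and outside $I$, or is new and inside $I$. Let $\rho_i,\rho',\rho''$ be the corresponding extensions of $\rho$, and put

$$(\exists y\,\gamma)^\rho:=\bigvee_i\gamma^{\rho_i}(\bar x,x_i)\ \vee\ \exists y\,\gamma^{\rho'}\ \vee\ \exists y{\in}I\,\gamma^{\rho''}.$$

This is correct because a new copy of the required kind is always available. Finally, an invariant sentence has the same truth value in $L$ and $L^*$. ⊠

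## 6. Axioms of Emotions and Soundness

The *base theory* consists of the appraisals saying that $\prec$ is irreflexive and transitive, that $I$ is nonempty, and that for all $\varphi,\psi\in\Phi$,

$$\forall x\,(P_{\neg\varphi}(x)\leftrightarrow\neg P_\varphi(x)),\qquad\forall x\,\big(P_{\varphi\to\psi}(x)\leftrightarrow(P_\varphi(x)\to P_\psi(x))\big).$$

In the *ranked version* of our system, the base theory also says that $\prec$ is a weak order.

The axioms are the propositional tautologies in $\Phi$ and the following.

1. S5: the usual S5 axioms for $\mathsf N$ and each $\mathsf K_a$, and $\mathsf N\varphi\to\mathsf K_a\varphi$.
2. First-Order Reasoning: $\mathsf E_{a,o}\alpha$, whenever $\alpha$ is derivable from the base theory in first-order logic.
3. Transparency: $\mathsf E_{a,o}\neg\alpha\leftrightarrow\neg\mathsf E_{a,o}\alpha$ and $\mathsf E_{a,o}(\alpha\to\alpha')\to(\mathsf E_{a,o}\alpha\to\mathsf E_{a,o}\alpha')$.
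4. Information: $\mathsf K_a\varphi\leftrightarrow\mathsf E_{a,o}\forall x{\in}I\,P_\varphi(x)$.
5. Emotional Introspection: $\mathsf E_{a,o}\alpha\to\mathsf K_a\mathsf E_{a,o}\alpha$.
6. Covering: $\mathsf N\mathsf E_{a,o}\forall x{\in}I\,\beta\leftrightarrow\mathsf E_{b,o}\forall x\,\beta$, where $\beta$ is global and has at most $x$ free.

Emotional Introspection extends the axiom of that name in [4]. Covering says that a property holds throughout every cell exactly when it holds everywhere.

The rules are Modus Ponens and Necessitation for $\mathsf N$. We write $X\vdash\varphi$ if $\varphi$ follows by Modus Ponens from $X$ and the theorems.

**Theorem 2 (strong soundness).** If $X\vdash\varphi$, then $\varphi$ holds in every world that satisfies $X$. The same is true of the ranked version and ranked models.

*Proof.* The S5 axioms and the rules are standard. The structure in item 3 of Definition 2 satisfies the base theory, and its set $I$ is $[w]_a$. This gives axioms 2–4. The structure is the same for all worlds in $[w]_a$, which gives axiom 5. Finally, the set defined by a global condition does not depend on $I$, and the cells of $a$ cover $W$. This gives axiom 6. ⊠

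## 7. Quasimodels

All our positive results use the same construction of a model.

Let $\Sigma\subseteq\Phi^{\mathsf C}$ be closed under subformulae, where $\varphi$ counts as a subformula of $\mathsf E_{a,o}\alpha$ if $P_\varphi$ occurs in $\alpha$. A *type* is a subset of $\Sigma$ that respects the truth tables of negation and implication. A *labeled order* is a strict partial order $L$ with a type $\ell(x)$ attached to each element. We write $(L,Y)\models\alpha$ if $\alpha$ is true when $I$ denotes $Y\subseteq L$ and $P_\varphi$ denotes $\{x\mid\varphi\in\ell(x)\}$.

**Definition 4.** A *quasimodel* consists of

- a nonempty set $Q$ with a type $t(q)$ for each $q\in Q$,
- for each concern $o$, a labeled order $L_o$ and a surjection $h_o:Q\to L_o$ with $\ell(h_o(q))=t(q)$,
- for each agent $a$, a family of nonempty subsets of $Q$, called *$a$-blocks*, that covers $Q$.

The following must hold for all formulae in $\Sigma$, all $q\in Q$, and all $a$-blocks $B$ containing $q$:

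- (Q1) $\mathsf N\varphi\in t(q)$ iff $\varphi\in t(q')$ for all $q'\in Q$;
- (Q2) $\mathsf K_a\varphi\in t(q)$ iff $\varphi\in t(q')$ for all $q'\in B$;
- (Q3) $\mathsf E_{a,o}\alpha\in t(q)$ iff $(L_o,h_o(B))\models\alpha$;
- (Q4) $\mathsf C_D\varphi\in t(q)$ iff $\varphi\in t(q')$ for all $q'$ that are $D$-linked to $q$.

Here being *$D$-linked* is the equivalence relation generated by lying in a common block of an agent in $D$.

Unlike cells, the blocks of one agent may overlap.

**Lemma 2.** For every quasimodel there is a model in which each $t(q)$ is the set of formulae from $\Sigma$ true in some world. The model is ranked if the orders $L_o$ are weak, and finite if $Q$ is finite.

*Proof.* A world is a pair $(q,(B_a)_{a\in\mathcal A})$, where each $B_a$ is an $a$-block containing $q$. We say that this world lies *over* $q$. Two worlds are $\sim_a$-related if they have the same $B_a$. The order $\prec_o$ is pulled back from $L_o$ along $h_o$. A variable $p$ is true over $q$ if $p\in t(q)$.

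Since blocks cover $Q$, some world lies over each $q$, and the cell determined by an $a$-block $B$ projects onto $B$.

We show by induction on $\varphi\in\Sigma$ that $\varphi$ holds in a world over $q$ iff $\varphi\in t(q)$. The cases of $\mathsf N$ and $\mathsf K_a$ follow from (Q1) and (Q2). For $\mathsf E_{a,o}\alpha$, the induction hypothesis shows that the projection onto $(L_o,h_o(B_a))$ is a folding for the predicates in $\alpha$. Thus Lemma 1 and (Q3) apply.

For $\mathsf C_D$, take distinct $a,b\in D$. Any two worlds over the same $q$ are joined by two steps: an $a$-step can change every block except $B_a$, and a $b$-step can then change $B_a$. Also, if $q$ and $q'$ share a block of some agent, then some worlds over them share a cell of that agent, and conversely. Hence the worlds reachable from a world over $q$ are exactly those over the elements $D$-linked to $q$. Now use (Q4). ⊠

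## 8. Canonical Model

In this section $\Sigma=\Phi$. The argument applies to both versions of the system.

Fix a maximal consistent set $X_0$. Let $\mathcal W$ consist of the maximal consistent sets that include $\{\varphi\mid\mathsf N\varphi\in X_0\}$. For $\Gamma,\Delta\in\mathcal W$, write $\Gamma\sim_a\Delta$ if $\{\varphi\mid\mathsf K_a\varphi\in\Gamma\}\subseteq\Delta$. The next lemma is standard and uses only the S5 axioms; see [4, Sections 13, 14.1, 14.2].

**Lemma 3.** $X_0\in\mathcal W$, and each $\sim_a$ is an equivalence relation. For $\Gamma\in\mathcal W$, we have $\mathsf N\varphi\in\Gamma$ iff $\varphi$ belongs to all members of $\mathcal W$, and $\mathsf K_a\varphi\in\Gamma$ iff $\varphi$ belongs to all $\Delta\sim_a\Gamma$. ⊠

### 8.1. The Canonical Order of a Concern

Fix a concern $o$. For $\Gamma\in\mathcal W$ and an agent $a$ adjacent to $o$, let $T(\Gamma,a)=\{\alpha\mid\mathsf E_{a,o}\alpha\in\Gamma\}$.

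**Lemma 4.**

1. $T(\Gamma,a)$ is a consistent first-order theory. It contains the base theory, every appraisal that it implies, and one of $\alpha,\neg\alpha$ for each appraisal $\alpha$.
2. If $\Gamma\sim_a\Delta$, then $T(\Gamma,a)=T(\Delta,a)$.
3. The set $T$ of global members of $T(\Gamma,a)$ does not depend on $\Gamma$ or $a$.
4. For global $\beta(x)$, we have $\forall x\,\beta\in T$ iff $\forall x{\in}I\,\beta\in T(\Gamma,a)$ for all $\Gamma\in\mathcal W$.

*Proof.* Item 1 follows from First-Order Reasoning and Transparency. Item 2 follows from Emotional Introspection. By Covering and Lemma 3,

$$\forall x\,\beta\in T(\Delta,b)\quad\text{iff}\quad\forall x{\in}I\,\beta\in T(\Gamma,a)\text{ for all }\Gamma\in\mathcal W.$$

The right side does not mention $\Delta$ or $b$. Taking $\beta$ without free variables gives item 3, and item 4 follows. ⊠

The next lemma says that any point consistent with the global theory can be placed in a suitable cell.

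**Lemma 5.** Let $r(x)$ be the set of global conditions satisfied by an element of a model of $T$, and let $\Gamma=\{\varphi\mid P_\varphi(x)\in r\}$. Then $\Gamma\in\mathcal W$. For each agent $a$ adjacent to $o$, the following theory with new constants $c$ and $d_\Delta$ is consistent:

$$T(\Gamma,a)\cup r(c)\cup\{I(c)\}\cup\{I(d_\Delta),\,P_\varphi(d_\Delta)\mid\Delta\sim_a\Gamma,\ \varphi\in\Delta\}.\tag{1}$$

*Proof.* By the base theory, $\Gamma$ respects negation and implication. If $\varphi$ belongs to all members of $\mathcal W$, then $\forall x\,P_\varphi(x)\in T$ by Lemma 3, Information, and Lemma 4(4), so $\varphi\in\Gamma$. This applies to all theorems and to all $\varphi$ with $\mathsf N\varphi\in X_0$. Hence $\Gamma\in\mathcal W$.

Suppose that $T(\Gamma,a)\cup r(c)\cup\{I(c)\}$ is inconsistent. Then there are $\alpha\in T(\Gamma,a)$ and $\beta\in r$ such that $\alpha$ implies $\forall x{\in}I\,\neg\beta$. Put $\psi=\mathsf E_{a,o}\alpha$, so that $\psi\in\Gamma$. We claim that for every $\Delta\in\mathcal W$,

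$$\forall x{\in}I\,(P_\psi(x)\to\neg\beta)\in T(\Delta,a).$$

*Case I:* $\psi\in\Delta$. Then $\alpha\in T(\Delta,a)$, and the claim follows.

*Case II:* $\psi\notin\Delta$. Then $\mathsf K_a\neg\psi\in\Delta$ by Lemmas 4(2) and 3. By Information and the base theory, $\forall x{\in}I\,\neg P_\psi(x)\in T(\Delta,a)$, and the claim follows again.

By Lemma 4(4), $\forall x(P_\psi(x)\to\neg\beta)\in T$. This is impossible, since both $P_\psi(x)$ and $\beta$ belong to $r$.

Finally, let $\Delta\sim_a\Gamma$ and $\varphi_1,\dots,\varphi_n\in\Delta$. Then $\mathsf K_a\neg\bigwedge_i\varphi_i\notin\Gamma$, so $T(\Gamma,a)$ contains $\exists x{\in}I\bigwedge_iP_{\varphi_i}(x)$. By compactness, the statements about the constants $d_\Delta$ can be added. ⊠

We use the joint consistency theorem for first-order logic without equality, a consequence of Craig's interpolation theorem [14]: *if two consistent theories contain the same complete theory in their common vocabulary, then their union is consistent.*

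**Lemma 6.** There is a labeled order $L_o$, weak in the ranked version, whose set of labels is $\mathcal W$ and which has the following property. For each $x\in L_o$ and each agent $a$ adjacent to $o$, there is a set $Y\ni x$ such that $\ell(Y)$ is the $\sim_a$-class of $\ell(x)$ and $(L_o,Y)\models T(\ell(x),a)$.

*Proof.* We build complete consistent theories $S_0\subseteq S_1\subseteq\cdots$ with Henkin witnesses, in growing vocabularies without equality.

Theory $S_0$ extends $T\cup\{P_\varphi(e_\Delta)\mid\varphi\in\Delta\in\mathcal W\}$, where the $e_\Delta$ are new constants. This set is consistent: for $\varphi_1,\dots,\varphi_n\in\Delta$, the last paragraph of the preceding proof gives $\exists x\bigwedge_iP_{\varphi_i}(x)\in T$.

Given $S_n$ and one of its constants $c$, let $r_c$ be the set of global $\beta(x)$ with $\beta(c)\in S_n$. For each $c$ and each agent $a$ adjacent to $o$, form theory (1) for $r_c$, using a fresh predicate $I_{c,a}$ in place of $I$ and fresh constants in place of the $d_\Delta$.

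Any finitely many of these theories can be added to $S_n$ consistently, one at a time. Indeed, at each addition the common vocabulary consists of $\prec$, the predicates $P_\varphi$, and one constant $c$, and both sides contain the complete theory $r_c(c)$. By compactness, all of them can be added. Extend the result to $S_{n+1}$.

The union of the theories $S_n$ has a model whose elements are its constants. Let $L_o$ be this model, with $\ell(x)=\{\varphi\mid P_\varphi(x)\}$. The base theory makes it an order of the right kind. Its labels lie in $\mathcal W$ by Lemma 5, and $e_\Delta$ has label $\Delta$.

For an element $c$, let $Y$ be the set denoted by a predicate $I_{c,a}$ introduced for it. Then $c\in Y$ and $(L_o,Y)\models T(\ell(c),a)$. The constants $d_\Delta$ supply all labels in the class of $\ell(c)$. No other labels occur in $Y$, since $\mathsf K_a\varphi\in\ell(c)$ implies $\forall x{\in}I\,P_\varphi(x)\in T(\ell(c),a)$. ⊠

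### 8.2. Final Steps

**Theorem 3 (strong completeness).** Let $X\cup\{\varphi\}\subseteq\Phi$. If $X\nvdash\varphi$, then some world of some model satisfies $X$ and falsifies $\varphi$. The same is true of the ranked version and ranked models.

*Proof.* Extend $X\cup\{\neg\varphi\}$ to a maximal consistent set $X_0$, and apply Lemma 6 to each concern. Let $Q$ consist of all tuples $(\Gamma,(x_o)_{o\in\mathcal O})$ with $\Gamma\in\mathcal W$, $x_o\in L_o$, and $\ell(x_o)=\Gamma$. The maps $t$ and $h_o$ are the projections. Every label occurs in every order, so these maps are onto $\mathcal W$ and $L_o$.

For each such tuple and each agent $a$, take sets $Y_o\ni x_o$ for $o\in O(a)$ from Lemma 6. Declare

$$B=\{(\Delta,(y_o))\in Q\mid\Delta\sim_a\Gamma\text{ and }y_o\in Y_o\text{ for all }o\in O(a)\}$$

to be an $a$-block. Each $Y_o$ has the class of $\Gamma$ as its set of labels. Therefore $t(B)$ is that class, and $h_o(B)=Y_o$ for $o\in O(a)$.

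Conditions (Q1) and (Q2) follow from Lemma 3, condition (Q3) follows from Lemma 4(1) and 4(2), and (Q4) is vacuous. By Lemma 2, some world satisfies $X_0$. ⊠

## 9. Decidability on Acyclic Graphs

We use Rabin's theorem that the monadic second-order (MSO) theory of countable linear orders is decidable [15].

**Lemma 7.** Consider MSO sentences about the disjoint union of orders $L_o$, $o\in\mathcal O$, labeled from a finite set. It is decidable whether such a sentence is true for some countable weak orders. The same holds for finite weak orders.

*Proof.* Take a linear order with disjoint subsets $L_o$ and $S$. For $x,y\in L_o$, let $x\prec y$ if $x<s<y$ for some $s\in S$. This defines weak orders. Every family of countable weak orders arises in this way: list the levels in order and put an element of $S$ before each level. So the question translates into MSO over countable linear orders. Finiteness is expressed by saying that every nonempty subset has a least and a greatest element. ⊠

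Suppose now that $G$ is acyclic. We may assume that it is a tree, since its components can be joined through new concerns without affecting satisfiability. Fix $\varphi_0\in\Phi^{\mathsf C}$, and let $\Sigma$ be its set of subformulae.

An *$a$-profile* is a nonempty set $\tau$ of types such that, for $t\in\tau$ and $\mathsf K_a\varphi\in\Sigma$, we have $\mathsf K_a\varphi\in t$ iff $\varphi$ belongs to all members of $\tau$. For $o\in O(a)$, a subset $Y$ of a labeled order $L_o$ *fits* this profile if $\ell(Y)=\tau$ and, for all $t\in\tau$ and $\mathsf E_{a,o}\alpha\in\Sigma$,

$$\mathsf E_{a,o}\alpha\in t\quad\text{iff}\quad(L_o,Y)\models\alpha.$$

**Definition 5.** A *scheme* consists of a set $\mathcal T$ of types, a set $R_a$ of $a$-profiles for each agent, and a weak order $L_o$ labeled from $\mathcal T$ for each concern, such that

1. some type in $\mathcal T$ contains $\varphi_0$;
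2. for $t\in\mathcal T$ and $\mathsf N\varphi\in\Sigma$, we have $\mathsf N\varphi\in t$ iff $\varphi$ belongs to all members of $\mathcal T$;
3. $\bigcup R_a=\mathcal T$ for each agent $a$;
4. for each edge $(a,o)$, every profile in $R_a$ is fitted by a subset of $L_o$, and every element of $L_o$ lies in a subset that fits a profile in $R_a$.

Fix a scheme and a type $t\in\mathcal T$. A *$t$-assignment* on a set $V$ of vertices of $G$ gives each agent $a\in V$ a profile $q_a\in R_a$ containing $t$, and each concern $o\in V$ an element $q_o\in L_o$ labeled $t$. For every edge $(a,o)$ within $V$, the element $q_o$ must lie in a set that fits $q_a$.

**Lemma 8.** Every $t$-assignment on a nonempty connected set $V$ extends to all vertices.

*Proof.* Take a vertex outside $V$ that is adjacent to $V$. Since $G$ is a tree, it has exactly one neighbor in $V$.

If the new vertex is a concern $o$ with neighbor $a$, take a subset of $L_o$ that fits $q_a$. It has an element labeled $t$, which serves as $q_o$. If the new vertex is an agent $a$ with neighbor $o$, then $q_o$ lies in a set fitting some $\tau\in R_a$. This $\tau$ contains $t$ and serves as $q_a$. Repeat until all vertices are covered. ⊠

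Let $Q$ consist of all $t$-assignments on the whole graph, for $t\in\mathcal T$, each tagged with its type $t$. Put $h_o(q)=q_o$. For each $\tau\in R_a$ and each choice of sets $Y_o$ fitting $\tau$, for $o\in O(a)$, declare

$$B=\{q\in Q\mid q_a=\tau\text{ and }q_o\in Y_o\text{ for all }o\in O(a)\}\tag{2}$$

to be an $a$-block.

**Lemma 9.** These data satisfy all requirements of Definition 4 except possibly (Q4).

*Proof.* The blocks cover $Q$ by the definition of an assignment. Lemma 8, applied to single vertices, shows that each $h_o$ is onto and that $t(Q)=\mathcal T$. This gives (Q1).

Consider block (2). For each $t\in\tau$, every $Y_o$ has elements labeled $t$. Any choice of one such element from each $Y_o$, together with $q_a=\tau$, is a $t$-assignment on the connected set $\{a\}\cup O(a)$. By Lemma 8, it extends to a member of $B$. Hence $t(B)=\tau$ and $h_o(B)=Y_o$, which gives (Q2) and (Q3). ⊠

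For each group $D$, fix distinct agents $a,b\in D$ and a concern $o(D)$ on the path between them. The next lemma reduces common knowledge to this one order.

**Lemma 10.** If $q,q'\in Q$ agree at $o(D)$, then they are $D$-linked.

*Proof.* The two assignments have the same type. Removing $o(D)$ splits the tree into components, and $a$ and $b$ lie in different ones. Let $q''$ agree with $q$ on the component of $a$ and with $q'$ elsewhere. On each edge, $q''$ agrees with $q$ or with $q'$, so $q''\in Q$.

It agrees with $q$ on $\{a\}\cup O(a)$, so by (2) these two share an $a$-block. Likewise, $q''$ and $q'$ share a $b$-block. ⊠

**Lemma 11.** Formula $\varphi_0$ is satisfiable in a ranked model iff there is a scheme with countable orders for which (Q4) holds. The same is true for finite ranked models and finite orders.

*Proof.* $(\Leftarrow)$: Apply Lemmas 9 and 2.

$(\Rightarrow)$: We may assume that the model is countable. To see this, add predicates for the truth sets of the formulae in $\Sigma$ and take a countable elementary substructure. Each clause of Definition 2 is a conjunction of first-order conditions, so truth values are preserved.

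Label each world by the formulae from $\Sigma$ that it satisfies. Let $\mathcal T=\ell(W)$, $R_a=\{\ell([w]_a)\mid w\in W\}$, and $L_o=(W,\prec_o)$. Each cell fits its own profile, so this is a scheme. Each world $w$ gives an assignment $q^w\in Q$ with $q^w_a=\ell([w]_a)$ and $q^w_o=w$. If $w\sim_a v$, then $q^w$ and $q^v$ share an $a$-block.

It remains to check (Q4). For $a\in D$, the types in any profile from $R_a$ agree on $\mathsf C_D\varphi$, and any type in $\mathcal T$ containing $\mathsf C_D\varphi$ contains $\varphi$. This proves one implication.

For the other, suppose that $\mathsf C_D\varphi\notin t(q)$, and let $w=q_{o(D)}$. Then $w\nVdash\mathsf C_D\varphi$, so some world $v\nVdash\varphi$ is $D$-reachable from $w$. Thus $q^w$ is $D$-linked to $q^v$. By Lemma 10, $q$ is $D$-linked to $q^w$. ⊠

**Theorem 4.** If $G$ is acyclic, then satisfiability of formulae of $\Phi^{\mathsf C}$ is decidable in ranked models and in finite ranked models.

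*Proof.* Go through the finitely many choices of $\mathcal T$ and $(R_a)$ that satisfy items 1–3 of Definition 5. For each choice, "$Y$ fits $\tau$" is a first-order property of the set $Y$. Hence item 4 is an MSO sentence about the orders.

For $x,x'\in L_{o(D)}$, write $x\rightsquigarrow x'$ if they are the values at $o(D)$ of two assignments that share a block of an agent in $D$. This relation is MSO-definable. Apart from finitely many choices of types and profiles, an assignment is a tuple of elements and a block is given by a tuple of sets.

By Lemma 10, $q$ and $q'$ are $D$-linked iff $q_{o(D)}\rightsquigarrow^*q'_{o(D)}$. So (Q4) says that $\mathsf C_D\varphi\in\ell(x)$ iff $\varphi\in\ell(x')$ whenever $x\rightsquigarrow^*x'$. The reflexive transitive closure of an MSO-definable binary relation is MSO-definable. Lemmas 11 and 7 now give the algorithm. ⊠

The restriction to ranked models is necessary, even if $G$ has just one edge. To encode a binary relation $R$ in a partial order, add for each pair $(x,y)\in R$ new points $u,v,z$ with $x\prec u\prec z$ and $y\prec v\prec z$, and mark the roles of all points by propositional variables. Then $R$ is defined by a global condition. Satisfiability in first-order logic with one binary relation and no equality is undecidable [16].

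## 10. Undecidability on Graphs with Cycles

Suppose that $G$ has a cycle $a_1,o_1,a_2,o_2,\dots,a_k,o_k$, where $k\ge2$. Indices are taken modulo $k$, so $a_i$ is adjacent to $o_{i-1}$ and $o_i$. We store the counters of a machine as heights of a world in the orders of the cycle.

### 10.1. The Formula of a Machine

A *machine* has finitely many states and two counters with values in $\mathbb N$. It starts in state $s_0$ with both counters zero, and halts in states $\mathrm{acc}$ and $\mathrm{rej}$. For every other state $s$ and every outcome $e$ of the two zero tests, it has one instruction $(s,e)\mapsto(\hat s,\delta_1,\delta_2)$. Here $\delta_1,\delta_2\in\{+1,-1\}$ are added to the counters, and a zero counter is never decreased.

These machines simulate ordinary two-counter machines [17] with doubled counter values. The steps $(+1,+1),(+1,-1)$ increment the first counter, and $(-1,+1),(-1,-1)$ decrement it. The second counter is treated symmetrically, and $(+1,+1),(-1,-1)$ leaves both unchanged. Consequently, no decidable set separates the machines that accept from those that reject.

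We use variables $z_i,r_i,d_i$ for $1\le i\le k$, and variables $s^1,s^2$ for each state $s$. Write $r_i^{+1}$ for $r_i$ and $r_i^{-1}$ for $\neg r_i$. Define

$$\mathrm{Up}_{i,j}(\chi):=\mathsf M_{a_i,o_j}\chi\wedge\mathsf K_{a_i}(\chi\to\neg z_j),$$

$$\mathrm{Move}_i(\delta,\varepsilon,\psi):=\neg r_i\wedge\mathrm{Up}_{i,i-1}(r_i^\delta)\wedge\mathrm{Up}_{i,i}(r_i^\varepsilon)\wedge\mathsf K_{a_i}(r_i\to\psi).$$

Let $d$ be $d_3\wedge\dots\wedge d_k$, which is a tautology if $k=2$. Let $\mathrm{test}_e$ be the conjunction, for $j=1,2$, of $z_j$ if $e$ says that counter $j$ is zero and of $\neg z_j$ otherwise.

The formula $\theta$ of the machine is the conjunction of the following, over all indices $i$ and all instructions:

- (T1) $\overline{\mathsf N}\,\mathsf H_{a_i,o_i}\neg z_i$;
- (T2) $\mathsf N\big(d_i\to(z_{i-1}\leftrightarrow z_i)\big)$ and $\mathsf N\big(d_i\wedge\neg z_i\to\mathrm{Move}_i(-1,-1,\bigwedge_{j\ne i}d_j)\big)$;
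- (T3) $\mathsf N\big(s^1\wedge\mathrm{test}_e\to\mathrm{Move}_1(\delta_2,\delta_1,\hat s^2\wedge d)\big)$;
- (T4) $\mathsf N\big(s^2\wedge\mathrm{test}_e\to\mathrm{Move}_2(\delta_1,\delta_2,\hat s^1\wedge d)\big)$;
- (T5) $s_0^1\wedge z_1\wedge\dots\wedge z_k\wedge\mathsf N\neg(\mathrm{rej}^1\vee\mathrm{rej}^2)$.

### 10.2. From a Model to a Run

Consider a ranked model in which $\theta$ holds at some world. By (T1), every $z_j$-world is below every $\neg z_j$-world in $\prec_{o_j}$.

The *height* $\mathrm{ht}_j(w)\in\mathbb N\cup\{\infty\}$ is the number of levels of $\prec_{o_j}$ that consist of $\neg z_j$-worlds and are at or below the level of $w$. Thus $w\Vdash z_j$ iff $\mathrm{ht}_j(w)=0$. We put $\infty\pm1=\infty$.

**Lemma 12.** If $w\Vdash\mathrm{Move}_i(\delta,\varepsilon,\psi)$, then there is a world $v\Vdash\psi$ with $\mathrm{ht}_{i-1}(v)=\mathrm{ht}_{i-1}(w)+\delta$ and $\mathrm{ht}_i(v)=\mathrm{ht}_i(w)+\varepsilon$.

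*Proof.* By the definition of $\mathsf M$, the cell $[w]_{a_i}$ contains a world $v\Vdash r_i$. Then $v\Vdash\psi$.

Formula $\mathrm{Up}_{i,j}(\chi)$ says that the $\chi$-worlds of the cell are on the level immediately above its $\neg\chi$-worlds, and that they falsify $z_j$. So their $j$-th height is greater by one. Since $w\Vdash\neg r_i$ and $v\Vdash r_i$, both equalities follow. ⊠

A move controls only two heights. The next lemma recovers the others, by using the rest of the cycle to compare heights in different orders.

**Lemma 13.** If $w\Vdash d_i$ and one of $\mathrm{ht}_{i-1}(w)$, $\mathrm{ht}_i(w)$ is finite, then they are equal.

*Proof.* We use strong induction on the smaller height $n$, for all $w$ and $i$ at once. If $n=0$, the first part of (T2) applies.

If $n>0$, then (T2) and Lemma 12 give a world $v$ in which both heights are smaller by one and all $d_j$ with $j\ne i$ hold. The pairs $\{j-1,j\}$ with $j\ne i$ form a path through all $k$ indices, with ends $i$ and $i-1$. At one end, the height of $v$ is $n-1$. Applying the induction hypothesis along the path shows that all heights of $v$ equal $n-1$. Therefore $\mathrm{ht}_{i-1}(w)=\mathrm{ht}_i(w)=n$. ⊠

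**Lemma 14.** Suppose that after $m$ steps the machine is in state $s$ with counters $c_1,c_2$. Then some world has heights $(c_1,c_2,\dots,c_2)$ and satisfies $s^1$ if $m$ is even and $s^2$ if $m$ is odd.

*Proof.* We use induction on $m$. For $m=0$, use (T5). A world representing the current configuration satisfies the correct formula $\mathrm{test}_e$.

If $m$ is even, (T3) and Lemma 12 give a world satisfying $\hat s^2\wedge d$ with the correct new heights at indices $k$ and $1$. If $m$ is odd, (T4) gives a world satisfying $\hat s^1\wedge d$ with the correct new heights at indices $1$ and $2$. In both cases, Lemma 13 applied to $d_3,\dots,d_k$ shows that the heights at indices $2,\dots,k$ are equal. ⊠

### 10.3. From a Run to a Model

**Lemma 15.** If the machine accepts, then $\theta$ is satisfiable in a finite ranked model.

*Proof.* Each world will carry a vector $u\in\mathbb N^k$. The order $\prec_{o_j}$ compares $j$-th coordinates, and $z_j$ holds iff $u_j=0$. State variables and the variables $d_i$ hold only where we place them as marks.

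Start with worlds $w_0,\dots,w_n$ for the configurations of the run, with the vectors and state marks described in Lemma 14. Mark each of $w_1,\dots,w_n$ with $d_3,\dots,d_k$. Make $w_{m+1}$ the $a_1$-child of $w_m$ if $m$ is even, and the $a_2$-child if $m$ is odd.

Whenever a world has mark $d_i$ and $u_i>0$, give it a new $a_i$-child. All coordinates of the child equal $u_i-1$, and its marks are the $d_j$ with $j\ne i$. Coordinates decrease along such edges, so this produces a finite tree. Every world marked $d_i$ has $u_{i-1}=u_i$.

No world has two $a_i$-children, and no $a_i$-child has an $a_i$-child. We can therefore let the cells of $a_i$ be the pairs formed by a world and its $a_i$-child, together with singletons. Let $r_i$ hold exactly in the $a_i$-children.

Finally, add an unmarked world with vector $(1,\dots,1)$ and singleton cells. Agents outside the cycle have singleton cells, and concerns outside the cycle have the empty order.

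The added world witnesses (T1). Each formula $\mathrm{Move}_i$ required by (T2)–(T4) is witnessed by the $a_i$-child. Its coordinates $i-1$ and $i$ differ from its parent's by the prescribed $\pm1$, no integer lies in between, and the larger coordinate is positive. The remaining conjuncts hold by construction. Thus $w_0\Vdash\theta$. ⊠

### 10.4. Final Steps

**Theorem 5.** Suppose that $G$ has a cycle.

1. No decidable set separates the formulae of $\Phi$ that have a finite ranked model from those that have no ranked model. This holds already for formulae built with $\mathsf N,\mathsf K,\mathsf H$, and $\mathsf M$.
2. The set of formulae of $\Phi^{\mathsf C}$ valid in ranked models is not recursively enumerable.

*Proof.* If the machine accepts, then $\theta$ has a finite ranked model by Lemma 15. If it rejects, then $\theta$ has no ranked model by Lemma 14 and (T5). This proves item 1.

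For item 2, consider machines that either accept or run forever with an unbounded first counter. Every instance of the halting problem effectively yields such a machine. To obtain it, add a step-counting register to a register machine and apply Minsky's simulation [17], which stores the registers as exponents of primes in the first counter.

Let $D=\{a_1,a_2\}$, let $p$ be a new variable, and let $\theta'$ be

$$\theta\wedge\overline{\mathsf N}\Big(p\wedge\mathsf E_{a_1,o_1}\forall x\forall y\,(P_p(x)\to x\not\prec y)\wedge\mathsf C_D(\mathsf E_{a_1,o_1}\nu\wedge\mathsf E_{a_2,o_1}\nu)\wedge\neg\mathsf C_D\neg z_1\Big).$$

Suppose that $\theta'$ holds in a ranked model, and let $v$ witness the new conjunct. Then $v$ is on the top level of $\prec_{o_1}$, and a finite path leads from $v$ to a $z_1$-world. Because of $\nu$, each step of this path changes $\mathrm{ht}_1$ by at most one. So $\mathrm{ht}_1(v)$ is finite and bounds all first heights. By Lemma 14, the first counter is bounded, and so the machine accepts.

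Conversely, suppose that the machine accepts. Take the model of Lemma 15, and let $h$ be its largest first coordinate. Add unmarked worlds $v_0,\dots,v_h$, where $v_m$ has vector $(m,\dots,m)$, and join consecutive ones alternately by $a_1$ and $a_2$. Make $p$ true only in $v_h$. Then $w_0\Vdash\theta'$.

Thus $\neg\theta'$ is valid iff the machine does not halt, which proves item 2. ⊠

Theorems 4 and 5 together give the dichotomy.

**Theorem 6.** For every finite empathy graph $G$, the following are equivalent:

1. $G$ has no cycles;
2. satisfiability for $\Phi$ in ranked models is decidable;
3. satisfiability for $\Phi$ in finite ranked models is decidable;
4. satisfiability for $\Phi^{\mathsf C}$ in ranked models is decidable;
5. the set of formulae of $\Phi^{\mathsf C}$ valid in ranked models is recursively enumerable. ⊠

## 11. Pairwise Emotions

A formula of $\Phi$ is *pairwise* if each appraisal in it consists of two universal quantifiers, each possibly restricted to $I$, followed by a quantifier-free condition. Appraisals with two existential quantifiers are then available through negation. The modalities $\mathsf H$ and $\mathsf S$ are pairwise, and so is $\mathsf M$ without its last conjunct. In this section $G$ is arbitrary.

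Fix a pairwise formula $\varphi_0$, and let $\Sigma$ be its set of subformulae. A quasimodel is *$n$-simple* if

- its orders are countable and weak,
- $Q$ is a union of at most $n$ sets $\{t\}\times\prod_oZ_o$ with $Z_o\subseteq L_o$, and the maps $t$ and $h_o$ are the projections,
- each block has at most $n$ elements.

**Lemma 16.** If $\varphi_0$ is satisfiable in a ranked model, then $\varphi_0\in t(q)$ for some element $q$ of an $n$-simple quasimodel, for some $n$.

*Proof.* Label the worlds by their types and fix a concern $o$. The *color* of a level is the set of types on it. The set of types strictly below a level and the set of types strictly above it change monotonically. So the levels split into finitely many intervals on which both sets are constant.

Make the least and the greatest level of each interval, where they exist, into one-level *zones*. The rest of the interval, if nonempty, is an *inner zone*. A level in an inner zone has levels of the same interval on both sides. Hence every type that occurs in an inner zone occurs both below and above each level of that zone.

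Replace each inner zone by a copy of $\mathbb Q$ in which each of its colors is dense and no other color occurs. Keep the one-level zones. Let $L_o$ have one element on each resulting level for each type in its color.

The *kind* of a world, or of an element of $L_o$, consists of its zone, the color of its level, and its type. There are finitely many kinds, and the same kinds occur in both orders. In either order, the types below an element are those of the earlier zones, together with those of its own zone if that zone is inner. The types above it are described symmetrically. Thus a world and an element of the same kind see the same types below them, on their level, and above them.

The *description* of a pair consists of its two types and of whether the first member is below, level with, or above the second. The truth of a pairwise appraisal in $(L,Y)$ depends only on the descriptions occurring in $L\times L$, $Y\times L$, and $Y\times Y$. By the preceding paragraph, the first two of these sets are determined by the kinds occurring in $L$ and in $Y$.

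Let $Q$ consist of the tuples $(t,(x_o))$ for which some world $w$ has type $t$ and, for every $o$, the same kind as $x_o$. This is a finite union of products, its projections $h_o$ are onto, and (Q1) holds.

Take such a tuple $q$, a corresponding world $w$, and an agent $a$. Choose a finite set $V\subseteq[w]_a$ that contains $w$ and represents all types of $[w]_a$ and, for each concern, all its kinds and descriptions of pairs. The size of $V$ can be bounded independently of $w$.

For each $o$, density gives an order embedding of the levels met by $V$ into the levels of $L_o$ that preserves zones and colors and sends the level of $w$ to that of $x_o$. These embeddings turn each world in $V$ into a tuple in $Q$ of the same type. The resulting set contains $q$. It has the same types, kinds, and descriptions of pairs as $[w]_a$, so it satisfies (Q2) and (Q3). Take these sets as the $a$-blocks. ⊠

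**Theorem 7.** For every finite empathy graph, satisfiability of pairwise formulae of $\Phi$ in ranked models is decidable.

*Proof.* The unsatisfiable formulae are recursively enumerable by Theorems 2 and 3.

For fixed $n$, the existence of an $n$-simple quasimodel containing $\varphi_0$ is expressed by an MSO sentence about the orders. The sentence quantifies over the sets $Z_o$, represents elements of $Q$ and blocks by tuples of bounded length, and says that each element lies in a suitable block for each agent. By Lemma 7, this can be tested for $n=1,2,\dots$. By Lemmas 16 and 2, some test succeeds iff $\varphi_0$ is satisfiable. Hence the satisfiable pairwise formulae are recursively enumerable too. ⊠

No quantifier prefix can be added to this fragment on a graph with a cycle. The only appraisal in $\theta$ that is not pairwise is $\nu$, which has prefix $\forall\forall\forall$. Within $\mathsf M_{a,o}\varphi$, over ranked models, it can be replaced by

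$$\forall z\,\exists x{\in}I\,\big((\neg P_\varphi(x)\wedge x\not\prec z)\vee(P_\varphi(x)\wedge z\not\prec x)\big),$$

which also says that no level separates the two levels of the cell. Every prefix other than a subword of $\forall\forall$ or $\exists\exists$ contains $\forall\forall\forall$, $\forall\exists$, or the dual of one of them as a subsequence. So allowing any such prefix suffices to express $\theta$, and Theorem 5(1) applies.

## 12. Conclusion

We gave one complete system for all first-order emotions that use one information cell and one preference order and are insensitive to duplication of worlds. These include the preference-based and goodness-based definitions of happiness in [4], as well as a belief-based one. Over weak orders, their logic is decidable exactly when the empathy graph is acyclic. Pairwise emotions remain decidable on every graph.

Our system axiomatizes the full language $\Phi$. It does not provide a finite list of axioms for each small fragment in that fragment's own vocabulary, and it does not cover numerical degrees of emotions. We also leave open whether cycles are harmless when each appraisal quantifies either only over the cell or only over the whole model. The appraisal $\nu$ mixes the two, and our undecidability proof depends on this.

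## References

[1] A. Ortony, G. L. Clore, A. Collins, *The Cognitive Structure of Emotions*, Cambridge University Press, 1988.

[2] C. Adam, A. Herzig, D. Longin, A logical formalization of the OCC theory of emotions, *Synthese* 168 (2009) 201–248.

[3] E. Lorini, F. Schwarzentruber, A logic for reasoning about counterfactual emotions, *Artificial Intelligence* 175 (2011) 814–847.

[4] S. Azimipour, P. Naumov, If you're happy, then you know it: The logic of happiness … and sadness, arXiv:2101.00485, 2021.

[5] P. Naumov, A. Ovchinnikova, An epistemic logic of preferences, *Synthese* 201 (2023).

[6] T. de Lima, E. Lorini, E. Perrotin, F. Schwarzentruber, A computationally grounded framework for cognitive attitudes, arXiv:2412.14073, 2024.

[7] E. Lorini, A qualitative theory of cognitive attitudes and their change, arXiv:2102.11025, 2021.

[8] I. Hodkinson, F. Wolter, M. Zakharyaschev, Decidable fragments of first-order temporal logics, *Annals of Pure and Applied Logic* 106 (2000) 85–134.

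[9] M. Kracht, F. Wolter, Properties of independently axiomatizable bimodal logics, *Journal of Symbolic Logic* 56 (1991) 1469–1485.

[10] R. Kontchakov, D. Shkatov, F. Wolter, Fusions of one-variable first-order modal logics, arXiv:2603.04512, 2026.

[11] E. C. Freuder, A sufficient condition for backtrack-free search, *Journal of the ACM* 29 (1982) 24–32.

[12] C. Lutz, M. Miličić, A tableau algorithm for description logics with concrete domains and general TBoxes, *Journal of Automated Reasoning* 38 (2007) 227–259.

[13] J. van Benthem, *Modal Logic and Classical Logic*, Bibliopolis, 1983.

[14] W. Craig, Linear reasoning. A new form of the Herbrand–Gentzen theorem, *Journal of Symbolic Logic* 22 (1957) 250–268.

[15] M. O. Rabin, Decidability of second-order theories and automata on infinite trees, *Transactions of the American Mathematical Society* 141 (1969) 1–35.

[16] E. Börger, E. Grädel, Y. Gurevich, *The Classical Decision Problem*, Springer, 1997.

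[17] M. L. Minsky, *Computation: Finite and Infinite Machines*, Prentice-Hall, 1967.
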